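# An accelerated viscosity method for systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two general systems of variational inequalities with inverse-strongly monotone mappings, together with the fixed point problem of a strict pseudocontraction, on a closed convex subset of a real Hilbert space. Assuming that a common solution exists, we construct an explicit method that converges strongly to the solution selected by an arbitrary contraction. If the mappings are given, with the same properties, on the whole space, then all three residuals are $o(1/N)$ after $N$ projections and $O(N^2)$ evaluations of the mappings. For a single solvable system the residual is $o(1/N^2)$. The best earlier bounds known to us are $O(N^{-1/2})$ and $O(1/N)$, respectively. Gradients of convex functions, with parameters in the usual open range, need only $O(N)$ evaluations. We also show that, in infinite dimensions, no deterministic method has a better worst-case exponent in the number of projections.

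**Mathematics Subject Classification (2020):** 47J25, 47H09, 49J40, 65K15.

**Keywords:** systems of variational inequalities, strict pseudocontractions, viscosity method, acceleration, strong convergence, projection complexity

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. Given $A_1,A_2:C\to H$ and $\lambda_1,\lambda_2>0$, the general system of variational inequalities of Ceng, Wang and Yao [1] asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle \lambda_1A_1y^*+x^*-y^*,x-x^*\rangle\ge0, &\forall x\in C,\\ \langle \lambda_2A_2x^*+y^*-x^*,x-y^*\rangle\ge0, &\forall x\in C.\end{cases}\tag{1.1}$$

We also consider a second system of this form, with data $B_1,B_2,\mu_1,\mu_2$. Put

$$G=P_C(I-\lambda_1A_1)P_C(I-\lambda_2A_2),\qquad F=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).\tag{1.2}$$

**Lemma 1.1** [1]. *A pair $(x^*,y^*)$ solves* (1.1) *if and only if $x^*=Gx^*$ and $y^*=P_C(x^*-\lambda_2A_2x^*)$.*

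Write $\Gamma=\mathrm{Fix}(G)$ and $\Gamma_0=\mathrm{Fix}(F)$. For a strict pseudocontraction $S:C\to C$, let $\Omega=\mathrm{Fix}(S)\cap\Gamma\cap\Gamma_0$. Extending work of Yao, Liou and Kang [2], Ceng, Wong and Latif proved the following.

**Theorem 1.1** [3, Theorem 3.1]. *Suppose that $C$ is bounded, $A_i$ and $B_i$ are $\hat\alpha_i$- and $\hat\beta_i$-inverse strongly monotone, $\lambda_i\in(0,2\hat\alpha_i)$, $\mu_i\in(0,2\hat\beta_i)$, $S$ is a $k$-strict pseudocontraction, and $\Omega\ne\emptyset$. Let $Q:C\to C$ be a $\rho$-contraction with $\rho<1/2$. Starting from $x_0\in C$, define*

$$y_n=\alpha_nQx_n+(1-\alpha_n)GFx_n,\qquad x_{n+1}=\beta_nx_n+\gamma_nGFx_n+\delta_nSy_n,$$

*with parameters in $[0,1]$ satisfying*

(i) $\beta_n+\gamma_n+\delta_n=1$ *and* $(\gamma_n+\delta_n)k\le\gamma_n<(1-2\rho)\delta_n$;

(ii) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$ *and* $\liminf\delta_n>0$;

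(iv) $\gamma_{n+1}/(1-\beta_{n+1})-\gamma_n/(1-\beta_n)\to0$.

*Then $\{x_n\}$ converges strongly to the point $x^*=P_\Omega Qx^*$.*

This theorem gives no rate. Later work has added further constraints to the problem; see, for example, [4]. Recently Sulaver [5] treated one system, an equilibrium problem and countably many nonexpansive mappings, with unbounded $C$ and an arbitrary contraction, and obtained rates under a Hölder error bound.

Without an error bound, the best rates known to us come from Halpern and viscosity iterations. For one nonexpansive mapping, their residual is $O(1/N)$ after $N$ steps [6,7]. This order is optimal when the mapping is a black box [8]. Applied to $G$, these results give $O(1/N)$ for one system. Applied to an average of three mappings, they give $O(N^{-1/2})$ for the individual residuals of the problem in Theorem 1.1, by (2.2) below. Rates of the latter order for two mappings appear in [9]. Every step of these methods needs projections.

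Nesterov's acceleration [10] does not apply directly. Even when $A_1,A_2$ are gradients, $I-G$ need not be one. Indeed, the cycles of three or more projections have no variational characterization [11]. We show that compositions can nevertheless be accelerated. We evaluate each projection at its own running average and then replace it, for one step, by a translation. The resulting improvements on Theorem 1.1 are as follows.

(a) Strong convergence to $x^*=P_\Omega Qx^*$ holds for unbounded $C$, for every $\rho<1$, and for $\lambda_i\le2\hat\alpha_i$, $\mu_i\le2\hat\beta_i$ (Theorem 3.2). The first two relaxations are not new in themselves; compare [5].

(b) Suppose that $A_i,B_i,S$ are given, with the same constants, on all of $H$. Then accuracy $\varepsilon$ in all three residuals costs $O(\varepsilon^{-1})$ projections instead of $O(\varepsilon^{-2})$. The mappings are evaluated $O(\varepsilon^{-2})$ times, as before. For one system, the counts are $O(\varepsilon^{-1/2})$ projections and $O(\varepsilon^{-1})$ evaluations.

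(c) In the setting of (b), any $A_i$ or $B_i$ that is the gradient of a convex function, with parameter in the open range, is evaluated only as often as the projections, up to a constant. The same holds for $S$ if $I-S$ is such a gradient.

(d) The projection counts in (b) are of optimal order among deterministic methods in infinite dimensions (Theorem 4.1).

These statements concern a new iteration, not the one in Theorem 1.1. The rates are for residuals, not for $\|x_n-x^*\|$.

We use several known devices. The averaging follows Nesterov [10], in the form of Auslender and Teboulle [12]. Acceleration for the *sum* of a gradient and a monotone operator, with separate evaluation counts, is due to Chen, Lan and Ouyang [13] and Lan and Ouyang [14]. Projection savings in convex minimization were obtained in [15]. We also use the relative error test of Solodov and Svaiter [16], recursive regularization [17–19], and Moudafi's viscosity selection [20]. The lower bound adapts the resisting oracle arguments of [8,21]. The new ingredient is Lemma 3.1, which makes acceleration available inside a *composition*.

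## 2. Preliminaries

A mapping $A$ is $\alpha$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain. In that case $I-\lambda A$ is nonexpansive for $0<\lambda\le2\alpha$. For $k\in[0,1)$, a mapping $S$ is a $k$-strict pseudocontraction if $I-S$ is $\frac{1-k}2$-inverse strongly monotone.

We shall use the identity

$$2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2.\tag{2.1}$$

Let $G_1,\dots,G_J$ be nonexpansive with a common fixed point $p$, and let $T=\frac1J\sum_jG_j$. Applying (2.1) with $a=x-p$ and $b=G_jx-p$ gives

$$\frac1J\sum_{j=1}^J\|x-G_jx\|^2\le2\langle x-Tx,x-p\rangle.\tag{2.2}$$

In particular, $\mathrm{Fix}(T)=\bigcap_j\mathrm{Fix}(G_j)$.

**Lemma 2.1** [22,23]. *Let $T:H\to H$ be nonexpansive. For $\nu>0$ and $u\in H$, the equation $w-Tw+\nu(w-u)=0$ has a unique solution $W_\nu u$. The mapping $W_\nu$ is nonexpansive and fixes every point of $\mathrm{Fix}(T)$. If $\mathrm{Fix}(T)\neq\emptyset$, then $W_\nu u\to P_{\mathrm{Fix}(T)}u$ strongly as $\nu\downarrow0$.*

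**Lemma 2.2** [7]. *Let $U:H\to H$ be nonexpansive with a fixed point $p$, and let $h_{l+1}=(h_0+(l+1)Uh_l)/(l+2)$. Then $\|h_l-Uh_l\|\le2\|h_0-p\|/(l+1)$.*

**Lemma 2.3** [23, Theorem 18.15]. *Let $\psi:H\to\mathbf R$ be convex and differentiable with an $L$-Lipschitz gradient. Then $\nabla\psi$ is $1/L$-inverse strongly monotone, and*

$$\psi(y)\le\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad\forall x,y\in H.$$

Let $c\in(0,1/2]$. We call a mapping *potential with margin $c$* if it equals $I-\nabla\psi$, where $\psi:H\to\mathbf R$ is convex and $\nabla\psi$ is $2(1-c)$-Lipschitz. Such a mapping is nonexpansive by Lemma 2.3. There are two basic examples.

- The projection $P_C=I-\nabla(\frac12\mathrm{dist}(\cdot,C)^2)$ is potential with margin $1/2$.
- If $A:H\to H$ is an $\alpha$-inverse strongly monotone gradient of a convex function and $0<\lambda<2\alpha$, then $I-\lambda A$ is potential with margin $\min\{1/2,1-\lambda/(2\alpha)\}$.

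A *chain* is a composition $T_\ell\cdots T_1$ of nonexpansive self-mappings of $H$, called its *factors*. Some factors that are potential are designated as such, and all others are called *ordinary*. Repeated occurrences of a mapping count as different factors.

## 3. Strong convergence theorems

Fix chains $G_1,\dots,G_J$. Suppose that each has at most $m\ge1$ potential factors, all with margin $c$. Put

$$T=\frac1J\sum_{j=1}^JG_j,\qquad \sigma=\frac c{8m}\le\frac1{16}.$$

Each potential factor $T_i$ carries a *memory point* $s_i\in H$.

A *sweep* from $w\in H$ with parameter $\tau\ge0$ treats each chain $T_\ell\cdots T_1$ as follows. Set $q_0=w$. For $i=1,\dots,\ell$, put $\tilde T_i=T_i$ if $T_i$ is ordinary. If $T_i$ is potential, put

$$\xi_i=\frac{\tau s_i+q_{i-1}}{1+\tau},\qquad \tilde T_ix=x+T_i\xi_i-\xi_i\quad(x\in H).\tag{3.1}$$

In either case set $q_i=\tilde T_iq_{i-1}$.

Let $\tilde T$ be the average of the $J$ compositions $\tilde T_\ell\cdots\tilde T_1$. It is nonexpansive. A sweep evaluates each factor once, and subsequent evaluations of $\tilde T$ call only ordinary factors.

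After a sweep, the *memory update at* $v\in H$ is given, in each chain, by

$$p_0=v,\qquad p_i=\tilde T_ip_{i-1},\qquad s_i^+=\xi_i+\frac{p_{i-1}-q_{i-1}}{\tau+c}\quad(T_i\text{ potential}).\tag{3.2}$$

**Lemma 3.1.** *For each $w^*\in H$ there is a nonnegative function $\Phi$ of the memory points such that, for all memory points $s=(s_i)$, all $w,v\in H$ and all $\tau\ge0$,*

$$\langle(I-\tilde T)v-(I-T)w^*,v-w^*\rangle\ge(\tau+c)\Phi(s^+)-\tau\Phi(s)-\frac m{\tau+c}\|v-w\|^2.\tag{3.3}$$

*Proof.* Consider one chain. Put $p_0^*=w^*$, $p_i^*=T_ip_{i-1}^*$, $\Delta_i=p_i-p_i^*$ and $e_i=\Delta_{i-1}-\Delta_i$. By (2.1),

$$\langle\Delta_0-\Delta_\ell,\Delta_0\rangle\ge\tfrac12\big(\|\Delta_0\|^2-\|\Delta_\ell\|^2\big)=\sum_{i=1}^\ell\Big(\langle e_i,\Delta_{i-1}\rangle-\tfrac12\|e_i\|^2\Big).\tag{3.4}$$

The $i$th summand equals $\frac12(\|\Delta_{i-1}\|^2-\|\Delta_i\|^2)$. It is therefore nonnegative when $T_i$ is ordinary.

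Now let $T_i=I-\nabla\psi_i$ be potential, and define

$$\varphi_i(x)=\psi_i(x)-\psi_i(p^*_{i-1})-\langle\nabla\psi_i(p^*_{i-1}),x-p^*_{i-1}\rangle.$$

This function is convex and nonnegative, and it vanishes at $p_{i-1}^*$. By (3.1),

$$e_i=\nabla\psi_i(\xi_i)-\nabla\psi_i(p^*_{i-1})=\nabla\varphi_i(\xi_i),$$

$$\Delta_{i-1}=(\xi_i-p^*_{i-1})+\tau(\xi_i-s_i)+(p_{i-1}-q_{i-1}).$$

We estimate the contributions of these three terms. Lemma 2.3 gives $\frac12\|e_i\|^2\le(1-c)\langle e_i,\xi_i-p^*_{i-1}\rangle$. Hence, by convexity,

$$\langle e_i,\xi_i-p^*_{i-1}\rangle-\tfrac12\|e_i\|^2\ge c\langle e_i,\xi_i-p^*_{i-1}\rangle\ge c\,\varphi_i(\xi_i).$$

Convexity also gives

$$\tau\langle e_i,\xi_i-s_i\rangle\ge\tau\varphi_i(\xi_i)-\tau\varphi_i(s_i).$$

Finally, Lemma 2.3 with $L\le2$ and (3.2) give

$$\langle e_i,p_{i-1}-q_{i-1}\rangle\ge(\tau+c)\big(\varphi_i(s_i^+)-\varphi_i(\xi_i)\big)-\frac{\|p_{i-1}-q_{i-1}\|^2}{\tau+c}.$$

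The points $p_{i-1}$ and $q_{i-1}$ are the images of $v$ and $w$ under the same nonexpansive mapping. Thus $\|p_{i-1}-q_{i-1}\|\le\|v-w\|$. When the three estimates are added, $\varphi_i(\xi_i)$ cancels, leaving

$$\langle e_i,\Delta_{i-1}\rangle-\tfrac12\|e_i\|^2\ge(\tau+c)\varphi_i(s_i^+)-\tau\varphi_i(s_i)-\frac{\|v-w\|^2}{\tau+c}.$$

Insert this in (3.4) and average over the chains. We obtain (3.3) with $\Phi(s)=\frac1J\sum\varphi_i(s_i)$, the sum running over all potential factors of all chains. □

The first procedure approximates $W_\nu u$.

**Procedure $\mathcal W(\nu,u,w_0,\eta)$.** Let $\nu\in(0,1]$, $\eta\in(0,1)$ and $u,w_0\in H$. Put $N=\lceil1/(\eta\sqrt{\sigma\nu})\rceil$ and set all memory points equal to $w_0$. For $t=1,\dots,N$, let $\tau_t=c(t-1)/2$ and $a_t=\sigma t$, and perform the following steps.

1. Sweep from $w_{t-1}$ with parameter $\tau_t$, obtaining $\tilde T$.
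2. Put $U_tx=(w_{t-1}+a_t\nu u+a_t\tilde Tx)/(1+a_t+a_t\nu)$. Starting at $h_0=w_{t-1}$, take $\lceil6+12a_t\rceil$ steps of the iteration in Lemma 2.2 for $U_t$. Call the result $v_t$.
3. Update the memory at $v_t$, and set
$$g_t=v_t-\tilde Tv_t+\nu(v_t-u),\qquad w_t=w_{t-1}-a_tg_t.$$

Return $\bar v=\sum_{t=1}^Ntv_t\big/\sum_{t=1}^Nt$.

If all factors are potential, $\tilde T$ is a translation. One may then replace step 2 by taking for $v_t$ the fixed point of $U_t$, which has a closed form.

**Lemma 3.2.** *The output satisfies $\|\bar v-W_\nu u\|\le\eta\|w_0-W_\nu u\|$. Each potential factor is evaluated $N$ times, and each ordinary factor at most $10N^2$ times.*

*Proof.* We first show that

$$\|v_t-w_t\|\le\tfrac12\|v_t-w_{t-1}\|.\tag{3.5}$$

Put $b=1+a_t+a_t\nu\le1+2a_t$. Then $v_t-w_t=b(v_t-U_tv_t)$, so (3.5) is trivial if $v_t$ is the fixed point of $U_t$.

In general, $U_t$ is a contraction with constant $a_t/b$. Let $\hat w$ be its fixed point and $d=\|w_{t-1}-\hat w\|$. At least $6b$ steps were taken, so Lemma 2.2 gives $\|v_t-w_t\|\le d/3$. Moreover,

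$$\|v_t-\hat w\|\le\frac{\|v_t-U_tv_t\|}{1-a_t/b}\le\|v_t-w_t\|\le\frac d3.$$

Hence $\|v_t-w_{t-1}\|\ge2d/3$, and (3.5) follows.

Now let $w^*=W_\nu u$, and let $\Phi_t$ be the value of the function in Lemma 3.1 after step $t$. Since $w_t=w_{t-1}-a_tg_t$,

$$\|w_t-w^*\|^2=\|w_{t-1}-w^*\|^2-2a_t\langle g_t,v_t-w^*\rangle+\|w_t-v_t\|^2-\|w_{t-1}-v_t\|^2.$$

The equation defining $w^*$ gives

$$g_t=(I-\tilde T)v_t-(I-T)w^*+\nu(v_t-w^*).$$

Using (3.3) and (3.5), we obtain

$$\begin{aligned}\|w_t-w^*\|^2&+2a_t(\tau_t+c)\Phi_t+2\nu a_t\|v_t-w^*\|^2\\&\le\|w_{t-1}-w^*\|^2+2a_t\tau_t\Phi_{t-1}+\Big(\frac{2ma_t}{\tau_t+c}-\frac34\Big)\|v_t-w_{t-1}\|^2.\end{aligned}$$

The last coefficient is negative, because $2ma_t/(\tau_t+c)\le4m\sigma/c=1/2$. Also $\tau_1=0$ and

$$a_t(\tau_t+c)=\tfrac12\sigma ct(t+1)=a_{t+1}\tau_{t+1}.$$

The inequalities therefore telescope. Together with the convexity of $\|\cdot\|^2$, they yield

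$$\nu\sigma N(N+1)\|\bar v-w^*\|^2\le2\nu\sigma\sum_{t=1}^Nt\|v_t-w^*\|^2\le\|w_0-w^*\|^2.$$

The choice of $N$ gives the asserted bound.

Potential factors are evaluated only in the sweeps. In step $t$, an ordinary factor is evaluated at most $9+12\sigma t$ times. The total is at most $9N+6\sigma N(N+1)\le10N^2$. □

The second procedure reduces the residual while staying close to the solution set.

**Procedure $\mathcal V_n(z)$.** Let $n\ge1$ and $v_0=u_1=z\in H$. For $r=1,\dots,n$, set

$$\nu_r=4^{r-n},\qquad v_r=\mathcal W(\nu_r,u_r,v_{r-1},\tfrac18),\qquad u_{r+1}=\tfrac14u_r+\tfrac34v_r.$$

Return $Tv_n$.

**Lemma 3.3.** *Let $x=\mathcal V_n(z)$. For every $p\in\mathrm{Fix}(T)$,*

$$\|x-p\|\le\tfrac87\|z-p\|,\qquad\|x-Tx\|\le11\cdot4^{-n}\|z-p\|.$$

*Each potential factor is evaluated at most $16\cdot2^n/\sqrt\sigma$ times.*

*Proof.* Define monotone mappings $M_0=I-T$ and $M_rx=M_0x+\nu_r(x-u_r)$. They have the zeros $\zeta_0=p$ and $\zeta_r=W_{\nu_r}u_r$. By construction,

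$$M_rx=M_{r-1}x+\kappa_r(x-v_{r-1}),$$

where $\kappa_1=\nu_1$ and $\kappa_r=\frac34\nu_r$ for $r\ge2$.

Put $\delta_r=\|v_r-\zeta_r\|$. Since $M_{r-1}\zeta_r=\kappa_r(v_{r-1}-\zeta_r)$, monotonicity gives $\langle v_{r-1}-\zeta_r,\zeta_r-\zeta_{r-1}\rangle\ge0$. Consequently,

$$\|v_{r-1}-\zeta_r\|^2+\|\zeta_r-\zeta_{r-1}\|^2\le\delta_{r-1}^2.$$

Lemma 3.2 now gives $\delta_r\le\delta_{r-1}/8$, and so $\delta_r\le8^{-r}\delta_0$. It follows that

$$\|v_n-p\|\le\sum_{r=0}^n\delta_r\le\tfrac87\delta_0,\qquad \|\zeta_n-v_{r-1}\|\le\sum_{j=r}^n\delta_{j-1}\le\tfrac87\,8^{1-r}\delta_0.$$

Since $M_0\zeta_n=-\sum_r\kappa_r(\zeta_n-v_{r-1})$ and $M_0$ is $2$-Lipschitz,

$$\|M_0v_n\|\le\frac87\sum_{r=1}^n4^{r-n}8^{1-r}\delta_0+2\cdot8^{-n}\delta_0\le\Big(\frac{64}7+1\Big)4^{-n}\delta_0.$$

Passing from $v_n$ to $x=Tv_n$ increases neither the distance to $p$ nor the residual.

The $r$th call of $\mathcal W$ uses at most $16\cdot2^{n-r}/\sqrt\sigma$ sweeps. Summing over $r$ and adding the final evaluation of $T$ gives the count. □

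We can now state the convergence theorem for general chains.

**Theorem 3.1.** *Suppose that $G_1,\dots,G_J$ take values in $C$ and that $\mathrm{Fix}(T)\ne\emptyset$. Let $Q:C\to C$ be a $\rho$-contraction with $\rho\in[0,1)$. For $z_0\in C$, define*

$$\begin{cases}z_n=P_C\,\mathcal W\big(4^{-n},Qz_{n-1},z_{n-1},\frac{1-\rho}4\big),\\ x_n=\mathcal V_n(z_n),\qquad n\ge1.\end{cases}\tag{3.6}$$

*Then $\{x_n\}$ and $\{z_n\}$ lie in $C$ and converge strongly to the unique point $x^*=P_{\mathrm{Fix}(T)}Qx^*$. With $\varepsilon_n=\|z_n-x^*\|\to0$, the following hold.*

(i) $\varepsilon_n\le\max\big\{\varepsilon_0,\frac5{2(1-\rho)}\|Qx^*-x^*\|\big\}$.

(ii) $\|x_n-Tx_n\|\le11\cdot4^{-n}\varepsilon_n$.

(iii) *If the $G_j$ have a common fixed point, then $\mathrm{Fix}(T)=\bigcap_j\mathrm{Fix}(G_j)$ and*
$$\sum_{j=1}^J\|x_n-G_jx_n\|^2\le26J\,4^{-n}\varepsilon_n^2.$$

(iv) *Put $K_n=48\cdot2^n/((1-\rho)\sqrt\sigma)$. Computing $x_1,\dots,x_n$ takes at most $K_n$ evaluations of each potential factor, at most $10K_n^2$ of each ordinary factor, and $n$ further evaluations of each of $Q$ and $P_C$.*

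*Proof.* Since $T$ takes values in $C$, we have $x_n\in C$, and $\mathrm{Fix}(T)$ is a closed convex subset of $C$. The contraction $P_{\mathrm{Fix}(T)}Q$ therefore has a unique fixed point $x^*$. We proceed in three steps.

**Step 1.** $\varepsilon_n\to0$, and (i) holds.

Put $\eta=(1-\rho)/4$ and $b_n=\|W_{4^{-n}}Qx^*-x^*\|$. By Lemma 2.1, $b_n\to0$ and $b_n\le\|Qx^*-x^*\|$. The point $w^*=W_{4^{-n}}Qz_{n-1}$ satisfies

$$\|w^*-x^*\|\le\rho\varepsilon_{n-1}+b_n.$$

By Lemma 3.2 and the nonexpansiveness of $P_C$,

$$\begin{aligned}\varepsilon_n&\le\|w^*-x^*\|+\eta\|z_{n-1}-w^*\|\\&\le(1+\eta)\|w^*-x^*\|+\eta\varepsilon_{n-1}\\&\le\frac{1+\rho}2\varepsilon_{n-1}+\frac54b_n.\end{aligned}$$

Induction gives (i). Taking upper limits then gives $\varepsilon_n\to0$.

**Step 2.** $x_n\to x^*$, and (ii) and (iii) hold.

Lemma 3.3 with $p=x^*$ gives (ii) and $\|x_n-x^*\|\le\frac87\varepsilon_n$. Hence

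$$2\langle x_n-Tx_n,x_n-x^*\rangle\le26\cdot4^{-n}\varepsilon_n^2.\tag{3.7}$$

Together with (2.2), this proves (iii).

**Step 3.** The counts in (iv) hold.

At stage $r$, computing $z_r$ uses at most $8\cdot2^r/((1-\rho)\sqrt\sigma)$ sweeps. Computing $x_r$ uses at most $16\cdot2^r/\sqrt\sigma$ sweeps, counting the final evaluation of $T$ as one. The sum over $r\le n$ is at most $K_n$. The count for ordinary factors follows from Lemma 3.2, because a sum of squares of nonnegative numbers is at most the square of their sum. □

To apply this to the problem of Theorem 1.1, put $S'=I-\frac{1-k}2(I-S)$. This is a nonexpansive self-mapping of $C$ with $\mathrm{Fix}(S')=\mathrm{Fix}(S)$. Choose nonexpansive extensions to $H$ of the five mappings

$$I-\lambda_1A_1,\quad I-\lambda_2A_2,\quad I-\mu_1B_1,\quad I-\mu_2B_2,\quad S'.\tag{3.8}$$

If $A_i,B_i,S$ are given on $H$ with the same constants, these formulas already define such extensions. Otherwise one may compose each mapping on the right with $P_C$.

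Take the three chains $G$, $F$ and $P_CS'$, with $G,F$ factored as in (1.2), and let $m=4$. Designate as potential the five displayed projections and any of the extensions known to be potential. Let $c$ be a common margin; $c=1/2$ serves if only the projections are designated.

**Theorem 3.2.** *Let $C$ be nonempty, closed and convex. Let $A_i$ and $B_i$ be $\hat\alpha_i$- and $\hat\beta_i$-inverse strongly monotone, with $\lambda_i\in(0,2\hat\alpha_i]$ and $\mu_i\in(0,2\hat\beta_i]$. Let $S:C\to C$ be a $k$-strict pseudocontraction, let $Q:C\to C$ be a $\rho$-contraction with $\rho\in[0,1)$, and assume $\Omega\ne\emptyset$.*

*Then the sequences generated by* (3.6) *for the three chains above converge strongly to $x^*=P_\Omega Qx^*$. The pairs*

$$\big(x_n,P_C(x_n-\lambda_2A_2x_n)\big)\quad\text{and}\quad\big(x_n,P_C(x_n-\mu_2B_2x_n)\big)$$

*converge strongly to solutions of the first and second systems, respectively. Moreover,*

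$$\max\Big\{\|x_n-Gx_n\|,\ \|x_n-Fx_n\|,\ \tfrac{1-k}2\|x_n-Sx_n\|\Big\}\le9\cdot2^{-n}\varepsilon_n,\tag{3.9}$$

*where $\varepsilon_n\to0$ satisfies Theorem 3.1(i).*

*Put $K=272\cdot2^n/((1-\rho)\sqrt c)$. Computing $x_1,\dots,x_n$ takes at most $10K^2$ evaluations of each extension in* (3.8)*, and at most $K$ of each one designated as potential. Apart from those evaluations and $n$ evaluations of $Q$, it takes at most $6K$ projections.*

*Proof.* The three chains take values in $C$. On $C$ they agree with the original mappings $G$, $F$ and $S'$. Their fixed point sets are therefore $\Gamma$, $\Gamma_0$ and $\mathrm{Fix}(S)$, whichever extensions were chosen.

Apply Theorem 3.1 with $J=3$ and $\sigma=c/32$. Estimate (3.9) follows from $\sqrt{78}<9$. The counts follow from $48\sqrt{32}<272$ and $5K+n\le6K$. The assertion about the pairs follows from continuity and Lemma 1.1. □

**Remark 3.1.** Suppose that $A_i,B_i,S$ are given on $H$ with the same constants. Their evaluation then needs no projection. By (3.9), the last iterate completed within $N$ projections has all three residuals $o(1/N)$, and each mapping has been evaluated $O(N^2)$ times.

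If the mappings are available only on $C$ and are extended by composition with $P_C$, strong convergence and (3.9) still hold. Each evaluation then costs a projection, and we claim no saving.

**Remark 3.2.** If $C$ is bounded, then $\mathrm{Fix}(T)\ne\emptyset$ by the Browder–Göhde–Kirk theorem. In that case (3.6) converges strongly even when $\Omega=\emptyset$, and its limit is a fixed point of $T=\frac13(G+F+S')$.

We next record two special cases.

**Corollary 3.1.** *Let $A_i:H\to H$ be $\hat\alpha_i$-inverse strongly monotone, let $\lambda_i\in(0,2\hat\alpha_i]$, and assume $\Gamma\ne\emptyset$. Let $Q:C\to C$ be a contraction. Then* (3.6)*, applied to the single chain $G$, converges strongly to $x^*=P_\Gamma Qx^*$. The last iterate $x$ completed within $N$ projections satisfies*

$$\|x-Gx\|=o(1/N^2).$$

*Each $A_i$ has then been evaluated $O(N^2)$ times. If $A_i$ is the gradient of a convex function and $\lambda_i<2\hat\alpha_i$, then $O(N)$ evaluations of it suffice.*

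*Proof.* Use parts (ii) and (iv) of Theorem 3.1 with $J=1$. □

**Corollary 3.2.** *Let $C_1,\dots,C_m\subset H$ be nonempty, closed and convex, and suppose that $G=P_{C_m}\cdots P_{C_1}$ has a fixed point. Take $C=C_m$ and $Q\equiv u\in C_m$. Then* (3.6) *converges strongly to $x^*=P_{\mathrm{Fix}(G)}u$. After $O(\sqrt m\,2^n)$ projections onto each set,*

$$\|x_n-Gx_n\|\le11\cdot4^{-n}\varepsilon_n,\qquad\sum_{i=1}^m\|d_i(x_n)-d_i(x^*)\|^2\le26\cdot4^{-n}\varepsilon_n^2,$$

*where $d_i=(I-P_{C_i})P_{C_{i-1}}\cdots P_{C_1}$ gives the $i$th difference vector.*

*Proof.* Only the last inequality needs proof. Apply firm nonexpansiveness to the successive projections and add. The sum is at most $\|x_n-x^*\|^2-\|Gx_n-x^*\|^2$. Now use (2.1) and (3.7). □

For $m=2$, finding a cycle is a convex minimization problem. Corollary 3.2 shows that the accelerated rate persists for every $m$, despite the absence of a variational characterization [11].

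## 4. Optimality of the number of projections

Consider a deterministic method that knows $A_i,B_i,S$ completely but learns about $C$ only through $P_C$. It makes $N$ queries, each of which may depend on the earlier answers, and returns a point $x\in H$. The mappings $G$ and $F$ are defined on $H$ by (1.2).

**Theorem 4.1.** *Let $X$ be an infinite-dimensional real Hilbert space and $H=X^3$. Let $S=I$, $A_2=B_2=0$ and $\lambda_i=\mu_i=1$. In each of the following assertions, $A_1$ and $B_1$ can be chosen as fixed orthogonal linear projections, hence as $1$-inverse strongly monotone gradients.*

(i) *For every $R>0$, every $N$ and every such method, there is a closed affine subspace $C$ with $\mathrm{dist}(0,\Omega)\le R$ and*
$$\max\{\|x-Gx\|,\|x-Fx\|\}\ge\frac R{2\sqrt3\,(2N+3)}.$$

(ii) *For every $R>0$, every $N$ and every such method, there is a closed affine subspace $C$ with $\mathrm{dist}(0,\Gamma)\le R$ and*
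$$\|x-Gx\|\ge\frac R{\sqrt3\,(2N+3)^2}.$$

*Proof.* **Step 1.** A family of sets.

Put $L=2N+3$ and $r=R/\sqrt3$. For orthonormal vectors $u_1,\dots,u_L\in X$, define an orthogonal operator $O$ by

$$Ou_i=u_{i+1}\ \ (i<L),\qquad Ou_L=-u_1,$$

and let $O$ be the identity on the orthogonal complement of these vectors. Put $p=rL^{-1/2}\sum_iu_i$ and $\Lambda b=p+O(b-p)$. Then

$$\Lambda b=Ob+2rL^{-1/2}u_1,\qquad\Lambda^{-1}b=O^{-1}b+2rL^{-1/2}u_L.$$

Let $C=\{(a,b,\Lambda b):a,b\in X\}$. Since $\Lambda$ is an affine isometry,

$$P_C(a,b,b')=\Big(a,\frac{b+\Lambda^{-1}b'}2,\frac{\Lambda b+b'}2\Big).\tag{4.1}$$

The point $(p,p,p)$ belongs to $C$ and has norm $R$.

**Step 2.** Choice of the vectors.

Regard the output $x$ as query number $N+1$. When query $t$ is made, choose orthonormal vectors $u_t,u_{L+1-t}$ orthogonal to the previously chosen vectors and to all components of the first $t$ queries. At the end, choose $u_{N+2}$ orthogonal to all the other $u_i$ and to all components of all queries.

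The components of query $t$ are then orthogonal to $u_t,\dots,u_{L+1-t}$. By (4.1), its answer is determined by the vectors chosen up to that time. The components of the answer lie in the span of those vectors and the components of the query. Hence the answers are consistent with the final set $C$. Moreover,

$$\hat x=P_Cx=(a,b,\Lambda b)\quad\text{satisfies}\quad b\perp u_{N+2}.$$

Since $A_2=0$, we have $G\hat x=Gx\in C$, and therefore $\|\hat x-G\hat x\|\le\|x-Gx\|$. The same holds for $F$. It suffices to bound the residuals at $\hat x$.

**Step 3.** Two estimates.

For $h\in X$ write $h_i=\langle h,u_i\rangle$. The vector $(I-O)h$ lies in the span of the $u_i$. Its coordinates are $h_1+h_L$ and $h_i-h_{i-1}$ for $2\le i\le L$. Each $2h_j$ is a signed sum of these coordinates, so

$$2|h_j|\le\sqrt L\,\|(I-O)h\|.\tag{4.2}$$

Take $h=b-p$ and $j=N+2$. Then $|h_j|=r/\sqrt L$, and so

$$\|b-\Lambda b\|=\|(I-O)(b-p)\|\ge\frac{2r}L.\tag{4.3}$$

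For $h$ in the span of the $u_i$, squaring (4.2) and summing over $j$ gives

$$\|(I-O^{-1})h\|=\|(I-O)h\|\ge\frac2L\|h\|.$$

Applying this to $h=(I-O)(b-p)$, we obtain

$$\|2b-\Lambda b-\Lambda^{-1}b\|\ge\frac{4r}{L^2}.\tag{4.4}$$

**Step 4.** The mappings.

For (i), take

$$A_1(a,b,b')=\tfrac12(a-b,\,b-a,\,0),\qquad B_1(a,b,b')=\tfrac12(a-b',\,0,\,b'-a).$$

Then $(p,p,p)\in\Omega$. Comparing first components gives

$$\|\hat x-G\hat x\|\ge\tfrac12\|a-b\|,\qquad\|\hat x-F\hat x\|\ge\tfrac12\|a-\Lambda b\|.$$

By (4.3), the larger of the two is at least $r/(2L)$.

For (ii), take $A_1(a,b,b')=\frac12(0,\,b-b',\,b'-b)$ and $B_1=0$. Then $(p,p,p)\in\Gamma$. By (4.1), the second component of $\hat x-G\hat x$ is $\frac14(2b-\Lambda b-\Lambda^{-1}b)$. Now (4.4) gives $\|\hat x-G\hat x\|\ge r/L^2$. □

**Remark 4.1.** For mappings given on $H$, Lemma 3.3 with $z=0$ and (2.2) provide matching upper bounds. Suppose that a solution lies within distance $R$ of the origin. The optimal deterministic worst-case residual after $N$ projections is then of order $R/N$ for the common solution problem and $R/N^2$ for one system.

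The set $C$ in Theorem 4.1 depends on $N$, so there is no conflict with the little-$o$ rates on a fixed problem. The theorem concerns projections only. It makes no claim about the number of evaluations of the ordinary factors.
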